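# Causal Inference in Vector Autoregressive Processes with Hidden Components and Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a measured time series $X$ and an unmeasured one $Z$ jointly follow a vector autoregressive (VAR) model. Geiger et al. (2015) proved that the matrix $B$ of lagged effects within $X$ is identifiable if the order is one, $Z$ has no more components than $X$, two rank conditions hold, and all noise components are independent and non-Gaussian. We show that the components need not be independent: it suffices that the noise vector of $X$ is independent of the noise vector of $Z$. Under a generic condition on the hidden dynamics, for any order and any number of hidden components, $B$ is then identifiable on the non-Gaussian subspace of the observed noise, and this subspace cannot be enlarged. The hidden noise may have any law of finite variance. For skewed noise we also allow a common stochastic volatility, and we obtain a closed-form estimator. With fewer hidden than observed components, we show that generically no model for the dynamics of $Z$ is needed.

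## 1 Introduction

Regressing a time series on its past can give wrong causal conclusions when part of the system is unmeasured. Geiger et al. (2015) addressed this by modelling the measured series $X$, with $K_X$ components, jointly with a hidden series $Z$, with $K_Z$ components:

$$
\begin{pmatrix}X_t\\ Z_t\end{pmatrix}=\begin{pmatrix}B&C\\ D&E\end{pmatrix}\begin{pmatrix}X_{t-1}\\ Z_{t-1}\end{pmatrix}+\begin{pmatrix}N^X_t\\ N^Z_t\end{pmatrix}.
$$

Their main theorem says that the law of $X$ determines $B$ within the following class, which we call $\mathcal F_0$. The noise is i.i.d., its $K_X+K_Z$ components are independent and non-Gaussian, $K_Z\le K_X$, and both $C$ and the covariance matrix between $(X_t,Z_t)$ and $(X_t,X_{t-1})$ have full rank.

Their proof uses independent component analysis (ICA), and so needs independent noise components. This is restrictive. It excludes interactions among the measured variables that are faster than the sampling rate, and it excludes shared fluctuations in the size of the noise.

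Our main contribution, Theorem 1, allows **arbitrary dependence inside $N^X_t$ and inside $N^Z_t$**. For the model above it implies:

> If $N^X_t$ is independent of $N^Z_t$, $E$ is invertible, and no nonzero linear combination of the components of $N^X_t$ is Gaussian, then $B$ is identifiable.

The theorem holds for any order and any $K_Z$, and neither has to be known. It also determines exactly which products $Bv$ remain identifiable when the observed noise is partly Gaussian.

Three further results complement it. Theorem 2 treats singular $E$ and contains the main theorem of Geiger et al. as a special case. Theorem 3 allows dependence between the two noise vectors and across time. Theorem 4 allows nonlinear and non-Markovian hidden dynamics when $K_Z<K_X$. Counterexamples mark the limits of each result.

Section 2 reviews related work, and Sections 3 and 4 set up the model. Section 5 introduces our main tool, the forward residual. Section 6 states the theorems, Section 7 gives an estimator, and Section 8 concludes. The proofs are in the appendices.

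## 2 Related Work

**VAR processes with hidden components:** The closest work is Geiger et al. (2015), and our forward residual extends their generalized residual. Jalali and Sanghavi (2012) assume sparse observed connections and densely acting hidden series. Salehkaleybar et al. (2018) recover the support of $B$ when the hidden network is acyclic and the nonzero effects exceed a bound on the regression bias. Hochsprung et al. (2025) identify effects generically from covariances, also using future observations. They need knowledge of the graph, a diagonal noise covariance, and no influence of $X$ on $Z$. We make none of these assumptions.

**Non-Gaussianity with and without independent components:** ICA identifies instantaneous effects in fully observed VAR models (Hyvärinen et al., 2010) and constrains static models with hidden variables (Hoyer et al., 2008). Montiel Olea et al. (2022) stress that a common volatility violates its assumptions. Mesters and Zwiernik (2024) relax independence for invertible mixtures, and Tramontano et al. (2024) do so for static models with a known graph. The notion of a non-Gaussian subspace comes from Blanchard et al. (2006).

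**Noisy measurements of a latent variable:** Recovering a law from two measurements with independent errors is the idea of Kotlarski (1967). In regression with errors in variables, Geary (1942) used higher cumulants. Reiersøl (1950), Bekker (1986) and Ben-Moshe (2021) showed that independent Gaussian directions are the obstacle to identification there. Ben-Moshe (2021, 2023) works with derivatives of log characteristic functions, in the later paper for an earnings process with dependent shocks. We use the same technique. The moment formula in Theorem 3 is an analogue of formulas for moving averages due to Giannakis (1987) and Giannakis et al. (1989).

What we add is the construction, from $X$ alone, of a second measurement of $N^X_t$ that is valid in two competing hidden models at once. To our knowledge, the resulting identifiability statements are new.

## 3 Time Series: Notation and Definitions

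All processes are indexed by $\mathbb Z$, centered, and square integrable. We write $P_X$ for the law of $X$, $e_j$ for the $j$th unit vector, and $M^+$ for the pseudoinverse of a matrix $M$. The symbol $z$ denotes both a complex variable and the lag operator. Constants count as Gaussian.

A *VAR process of order $p$* is the stationary solution of

$$
W_t=\sum_{i=1}^pA_iW_{t-i}+N_t ,
$$

where $N$ is a strictly stationary white noise with covariance $\Sigma$, and $A(z)=\sum_iA_iz^i$ satisfies $\det(I-A(z))\ne0$ for $|z|\le1$.

The *log characteristic function* of a random vector $Y$ is the continuous branch of $x\mapsto\log\mathbb E\,e^{\mathrm i x^\top Y}$ that vanishes at $0$. It is defined and twice continuously differentiable near $0$.

We use one standard fact repeatedly. If a characteristic function agrees near $0$ with that of a law having an exponential moment, then the two laws coincide. Indeed, they have the same moments, and these determine the law.

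## 4 Statistical and Causal Model Assumptions

### 4.1 Statistical Model

Let $W=(X,Z)^\top$ be a VAR process with $K=K_X+K_Z$ components, where $K_Z\ge0$ is arbitrary. Throughout, $N^X_t$ and $N^Z_t$ are uncorrelated, with covariances $\Sigma_X$ and $\Sigma_Z$, and $\Sigma_X$ is invertible. We call the vectors $N^X_t$ and $N^Z_t$, $t\in\mathbb Z$, the *noise blocks*.

Partition $A_i$ into $B_i,C_i,D_i,E_i$ as in Section 1, and partition $A(z)$ likewise. At lag one we omit the index. The first block row of $(I-A(z))^{-1}$ gives

$$
X=G(z)N^X+H(z)N^Z,\qquad G(z)=\sum_{k\ge0}G_kz^k,
$$

with $G_0=I$, $G_1=B$ and $H(0)=0$. From $(G,H)(I-A(z))=(I,0)$ we obtain the following identities between rational matrices:

$$
H=GQ,\qquad G^{-1}=I-B(z)-Q\,D(z),\qquad\text{where } Q(z):=C(z)(I-E(z))^{-1}. \tag{1}
$$

Primes always refer to a second model $W'=(X',Z')^\top$. We call $W$ and $W'$ *equivalent* if $P_X=P_{X'}$.

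**Assumptions.** We use the following abbreviations.

- **IND** (independent blocks): All noise blocks are jointly independent.
- **PER** (persistence): $Q(z)$ stays bounded as $|z|\to\infty$.
- **MIN** (minimality): The order is one, no $w\ne0$ satisfies $CE^iw=0$ for all $i\ge0$, and no $\lambda\ne0$ makes $\lambda^\top W_0$ uncorrelated with all $X_s$, $s\le0$.

PER holds if $K_Z=0$. It also holds if $E_p$ is invertible, since then $Q(z)\to-C_pE_p^{-1}$. Every process in $\mathcal F_0$ satisfies IND and MIN.

### 4.2 Causal Assumptions

Like Geiger et al., we read the VAR equations as structural equations. An intervention that shifts the vector $X_t$ by $v$ then shifts $X_{t+k}$ by $G_kv$. In particular, $B$ gives the one-step effects.

IND permits instantaneous effects and instantaneous confounding within $X$ and within $Z$, but excludes instantaneous links between them. If there are instantaneous effects within $X$, then $B$ includes their propagation inside $X_{t+1}$.

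### 4.3 How Identification Can Fail for Uncorrelated Blocks

Some assumption beyond uncorrelated blocks is needed. Let $\xi_t,\zeta_t,\nu_t$, $t\in\mathbb Z$, be independent with a common non-Gaussian law, and let

$$
X_t=Z_{t-1}+\xi_t,\qquad Z_t=\tfrac12Z_{t-1}+\nu_t+\zeta_t .
$$

Put $Z'_t=Z_t-\zeta_t-\frac14X_t$. Substitution gives

$$
\begin{aligned}
X_t&=\tfrac14X_{t-1}+Z'_{t-1}+(\xi_t+\zeta_{t-1}),\\
Z'_t&=\tfrac1{16}X_{t-1}+\tfrac14Z'_{t-1}+\nu_t+\tfrac14(\zeta_{t-1}-\xi_t).
\end{aligned}
$$

Both models have i.i.d. noise and satisfy PER, but $B=0$ and $B'=\frac14$. The first satisfies IND. In the second, exchangeability of $\xi_t$ and $\zeta_{t-1}$ gives $\mathbb E[N'^Z_t\mid N'^X_t]=0$.

If the common law is symmetric, then also $\mathbb E[N'^X_t\mid N'^Z_t]=0$. This is because $(\xi_t,\zeta_{t-1})\mapsto(-\zeta_{t-1},-\xi_t)$ preserves the law, fixes $N'^Z_t$, and negates $N'^X_t$.

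## 5 The Forward Residual: Definition and Properties

A finite linear combination $R=\sum_jU_jX_j$ is a *forward residual* for $W$, with *loading* $\Theta$, if for some $m$

$$
R=\Theta N^X_0+\text{a linear function of }N^Z_0,N_1,\dots,N_m .
$$

In contrast,

$$
X_0=N^X_0+\text{a linear function of }N_{-1},N_{-2},\dots
$$

So $N^X_0$ is the only block shared by $X_0$ and $R$. We call a forward residual *common* to $W$ and $W'$ if the same coefficients $U_j$ give a forward residual in both models. The following lemmas are proved in Appendix A.

**Lemma 1.**
(a) A forward residual satisfies $\Theta=\sum_{j\ge0}U_jG_j$, $\operatorname{Cov}(R,X_0)=\Theta\Sigma_X$, and $\operatorname{Cov}(R,X_s)=0$ for $s<0$.
(b) Under MIN, every finite combination of the $X_j$, $j\ge-1$, that is uncorrelated with $X_{-1},\dots,X_{-K}$ is a forward residual.

**Lemma 2.** Assume MIN.
(a) For each $c\perp C\ker E$, some combination of $X_{-1},\dots,X_{K-1}$ is a forward residual with loading $c^\top$.
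(b) If $C$ has full column rank, there is a forward residual $X_1+U_0X_0+U_{-1}X_{-1}$ with loading $-CEC^+$.

The residual in (b) is the one used by Geiger et al. The next lemma is the central step.

**Lemma 3.** Let $X$ and $X'$ have the same autocovariances, and let $W$ satisfy PER. Suppose that $W'$ satisfies PER, or that $W$ has order one and $W'$ satisfies MIN. Then there is a common forward residual with loadings $\Theta=I$ and $\Theta'=\Sigma_X(\Sigma'_X)^{-1}$.

From now on, $\psi$ denotes the log characteristic function of $N^X_0$.

**Lemma 4.** Let $W$ and $W'$ be equivalent and satisfy IND. For each common forward residual and each $k\ge1$,

$$
\Theta\,\nabla^2\psi(x+G_k^\top y)=\Theta'\,\nabla^2\psi'(x+G_k'^\top y)\quad\text{for all }x,y\text{ near }0. \tag{2}
$$

## 6 Theorems on Identifiability

### 6.1 Assuming Independent Noise Blocks

Define the subspaces

$$
\mathcal L:=\{\ell\in\mathbb R^{K_X}:\ \nabla^2\psi(x)\,\ell\text{ is constant near }x=0\},\qquad \mathcal N:=\mathcal L^\perp .
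$$

We call $\mathcal N$ the *non-Gaussian subspace*. The next lemma explains the name.

**Lemma 5.**
(a) If $\ell\in\mathcal L$, then $\ell^\top N^X_0$ is Gaussian. Hence $\mathcal N=\mathbb R^{K_X}$ if no nonzero combination of the components of $N^X_0$ is Gaussian.
(b) If $N^X_0$ has independent components, then $\mathcal N$ is spanned by those $e_j$ for which the $j$th component is non-Gaussian.
(c) If $N^X_0$ has an exponential moment, then $\ell\neq0$ lies in $\mathcal L$ if and only if $\ell^\top N^X_0$ is Gaussian and independent of the residual from regressing $N^X_0$ on it.

Let $\mathcal F$ be the class of all VAR processes, of any order and with any number of hidden components, that satisfy IND and PER.

**Theorem 1.** *Let $W\in\mathcal F$.*

*(a) Every equivalent $W'\in\mathcal F$ satisfies $\mathcal N'=\mathcal N$ and*

$$
G'_kv=G_kv\qquad\text{for all }k\ge1,\ v\in\mathcal N .
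$$

*In particular, if $\mathcal N=\mathbb R^{K_X}$, then $B'=B$. In that case also $\psi'=\psi$ near $0$. If $W$ has order one, these conclusions hold as well for every equivalent $W'$ that satisfies IND and MIN.*

*(b) Let $v\notin\mathcal N$, and let $N^X_0$ have an exponential moment or independent components. Then there is a family of equivalent $W'\in\mathcal F$, of the same order and with one more hidden component, over which $B'v$ fills an entire line.*

*(c) For an arbitrary law of $N^X_0$ and $v\notin\mathcal N$, the conclusion of (b) holds for some process in $\mathcal F$ whose observed noise has this law.*

The proof is in Appendix B.1. For (a), equation (2) shows that $\nabla^2\psi$ is invariant under shifts along the rows of $G_k-G'_k$, which puts these rows in $\mathcal L$. For (b) and (c), we move part of a Gaussian noise direction into a new hidden component.

The identification of $\psi$ also gives access to instantaneous effects. Suppose $N^X_t=(I-B_0)^{-1}\varepsilon_t$, where $B_0$ is acyclic and $\varepsilon_t$ has independent non-Gaussian components. Let $m_j$ be the columns of $(I-B_0)^{-1}$. The real and imaginary parts of the matrices $\nabla^2\psi(x)-\nabla^2\psi(0)$ span the same space as the matrices $m_jm_j^\top$, so $\mathcal N=\mathbb R^{K_X}$. The only rank-one elements of this space are multiples of the $m_jm_j^\top$. Thus the columns are identified up to scale and order, which determines $B_0$ (Shimizu et al., 2006).

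### 6.2 Allowing Singular $E$

Under MIN, the matrix $E$ may be singular. If the observed noise has independent components, we can say exactly which columns of $B$ are identified for all noise laws. The hidden noise and $K_Z$ remain unrestricted.

Let $\mathcal F_{\min}$ be the class of processes that satisfy IND and MIN and for which $N^X_0$ has independent non-Gaussian components.

**Theorem 2.** *Let $W\in\mathcal F_{\min}$ and fix $j$. If*

$$
e_j\notin C\ker E\qquad\text{or}\qquad C\text{ has full column rank}, \tag{3}
$$

*then $B'e_j=Be_j$ for every equivalent $W'\in\mathcal F_{\min}$. If (3) fails and $\Sigma$ is invertible, this conclusion fails for some process in $\mathcal F_{\min}$ with the same $(A,\Sigma)$.*

The proof is in Appendix B.2. Every process in $\mathcal F_0$ lies in $\mathcal F_{\min}$ and has $C$ of full column rank, so Theorem 2 contains Theorem 1 of Geiger et al.

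Moreover, $B$ is a function of $P_X$ on the union of $\mathcal F_0$ with all first order processes in $\mathcal F$ that have $\mathcal N=\mathbb R^{K_X}$. To see this, apply Theorem 2 to two equivalent models if both lie in $\mathcal F_0$, and Theorem 1(a) otherwise.

### 6.3 Assuming Mean Independent, Skewed Noise

We now weaken IND.

**Assumption.**

- **MI** (mean independence): The noise has finite third moments, and each noise block has conditional mean zero given all other blocks.

For example, let $N^X_t=\sigma^X_t\varepsilon^X_t$ and $N^Z_t=\sigma^Z_t\varepsilon^Z_t$. Here the centered noise $\varepsilon$ satisfies IND, and $(\sigma^X,\sigma^Z)$ is any stationary matrix process, not necessarily centered, that is independent of $\varepsilon$. If third moments exist, MI holds. So a single persistent volatility may drive all components.

Let $\mathcal S$ be the column space of $M_3:=\mathbb E[N^X_0(N^X_0\otimes N^X_0)^\top]$.

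**Theorem 3.** *Let $W$ and $W'$ satisfy MI and PER, and let $X$ and $X'$ have the same moments up to order three. Then $G'_kv=G_kv$ for all $k\ge1$ and $v\in\mathcal S$. If $\mathcal S=\mathbb R^{K_X}$, then every forward residual $R$ with invertible loading gives*

$$
B=T_1T_0^+,\qquad\text{where } T_k:=\mathbb E[X_k(X_0\otimes R)^\top]. \tag{4}
$$

The proof is in Appendix B.3. The example in Section 4.3 shows two limits of this theorem. With a symmetric law, it shows that $\mathcal S$ cannot be replaced by $\mathcal N$. With a skewed law, it shows that mean independence of the hidden blocks alone is insufficient.

### 6.4 Assuming No Model for the Hidden Dynamics

In this subsection $W$ need not be a VAR process.

**Assumption.**

- **OBS** (observed equation only): $W=(X,Z)^\top$ is strictly stationary and $X_t=BX_{t-1}+CZ_{t-1}+N^X_t$, where $N^X_t$ is independent of $\big((X_s)_{s<t},(Z_s)_{s\le t}\big)$. No $\lambda\ne0$ makes $\lambda^\top W_0$ uncorrelated with all $X_s$, $s\le0$.

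Thus $Z$ may have long memory and may depend nonlinearly on the past of $X$. Define

$$
\mathcal L_C:=\{\ell:\ h^\top\nabla^2\psi(x)\,\ell=0\text{ for all }h\in\ker C^\top\text{ and all }x\text{ near }0\}.
$$

**Theorem 4.** *Let $W$ and $W'$ be equivalent and satisfy OBS. Then $B'v=Bv$ for all $v\perp\mathcal L_C$. In particular, $B'=B$ if $N^X_0$ has independent non-Gaussian components and no $e_j$ lies in the column space of $C$.*

*The last condition holds for almost every $C$ if $K_Z<K_X$. For $K_Z=K_X$, there are equivalent models that satisfy OBS, have independent non-Gaussian observed noise components, and have $C=C'=I$ and $B\ne B'$.*

The proof is in Appendix B.4. The observable variables $h^\top(X_0-BX_{-1})$, $h\in\ker C^\top$, take the place of the forward residual.

### 6.5 Discussion on the Genericity and Necessity of PER

For fixed $p$ and $K_Z$, PER can fail only on the Lebesgue null set $\{\det E_p=0\}$. For minimal first order models, invertibility of $E$ is also necessary, apart from one degenerate case.

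**Proposition 1.** Let $(A,\Sigma)$ satisfy MIN, with $\Sigma$ invertible. The following are equivalent.

1. $E$ is invertible or zero.
2. Whenever $W$ has these parameters and satisfies IND and $\mathcal N=\mathbb R^{K_X}$, every equivalent $W'$ that satisfies IND and MIN has $B'=B$.

The proof is in Appendix C.

## 7 Estimation Algorithm

Equation (4) leads to an estimator that needs only linear algebra.

**Algorithm 1.** *Input:* a sample of $X$ of length $L$ and a bound $m\ge K$.

1. Stack $X_{t-1},\dots,X_{t+m-1}$ into $V_t$, and $X_t,\dots,X_{t-m}$ into $Y_t$.
2. Compute the sample version of $\Gamma=\mathbb E[V_tY_t^\top]$. Set its singular values below $L^{-1/4}$ to zero, and call the result $\hat\Gamma$.
3. Put $\hat R_t=(I,0,\dots,0)\,\hat\Gamma^+V_t$.
4. For $k=0,1$, let $\hat T_k$ be the sample mean of $X_{t+k}(X_t\otimes\hat R_t)^\top$.

*Output:* $\hat B=\hat T_1\hat T_0^+$.

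**Proposition 2.** Assume MI and MIN, with $E$ invertible and $\mathcal S=\mathbb R^{K_X}$. Suppose that the sample moments of $X$ of orders two and three have errors $O_P(L^{-1/2})$, as they do for i.i.d. noise with six moments. Then $\hat B-B=O_P(L^{-1/2})$.

The proof is in Appendix C. The statement is asymptotic, and we have not evaluated the algorithm on data.

## 8 Conclusions

Lagged causal effects in a partially observed VAR process can be identified without independent noise components. Independence between the observed and the hidden noise suffices, and for persistent hidden dynamics the only obstacle is a Gaussian direction in the observed noise.

The weaker assumption has a price. Any change of basis of $Z$ preserves IND, so individual columns of $C$ are in general no longer identifiable. We leave open the exact identified set under MI when the noise is not skewed.

## Appendices

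## A Proofs for Section 5

Write $\Pi=(I,0)$, so that $X_t=\Pi W_t$. For order one, induction on $i$ shows that $\Pi A^i(x,w)^\top=0$ for all $i\ge0$ if and only if $x=0$ and $CE^iw=0$ for all $i\ge0$. By the Cayley–Hamilton theorem, the condition on $(C,E)$ in MIN is therefore equivalent to:

$$
\text{the rows of }\Pi,\ \Pi A,\ \dots,\ \Pi A^{K-1}\text{ span }\mathbb R^K. \tag{5}
$$

**Proof of Lemma 1.** (a) Distinct blocks are uncorrelated. This gives the two covariance statements, and also

$$
\Theta\Sigma_X=\operatorname{Cov}(R,N^X_0)=\sum_{j\ge0}U_jG_j\Sigma_X .
$$

Since $\Sigma_X$ is invertible, the formula for $\Theta$ follows.

(b) By iterating the VAR equation, write the combination as $\Lambda W_{-1}$ plus a linear function of finitely many $N_s$, $s\ge0$. For $i\ge0$, its covariance with $X_{-1-i}$ is

$$
\Lambda\operatorname{Cov}(W_0,X_{-i})=\Lambda A^i\operatorname{Cov}(W_0,X_0).
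$$

This vanishes for $i<K$, and hence for all $i$ by Cayley–Hamilton. MIN gives $\Lambda=0$. ∎

**Proof of Lemma 2.** (a) The row $c^\top C$ vanishes on $\ker E$, so $c^\top C+d^\top E=0$ for some $d$. Consequently,

$$
(c^\top,d^\top)W_0-(c^\top B+d^\top D)X_{-1}=c^\top N^X_0+d^\top N^Z_0 .
$$

By (5), we can write $(c^\top,d^\top)=\sum_{i=0}^{K-1}u_i^\top\Pi A^i$. Then $\sum_iu_i^\top X_i$ differs from $(c^\top,d^\top)W_0$ by a linear function of $N_1,\dots,N_{K-1}$. Substituting it in the display gives the residual.

(b) Let $\Theta=-CEC^+$, so that $\Theta C=-CE$. The VAR equations give

$$
(X_1-BX_0)+\Theta(X_0-BX_{-1})-CDX_{-1}=\Theta N^X_0+CN^Z_0+N^X_1 .\qquad∎
$$

**Proof of Lemma 3.** First suppose that both models satisfy PER.

*Comparing the models at infinity.* The autocovariance generating function

$$
\Phi(z)=G(z)\Sigma_XG(1/z)^\top+H(z)\Sigma_ZH(1/z)^\top
$$

is the same in both models on the unit circle, and hence as a rational function. By (1), PER, $G(0)=I$ and $H(0)=0$,

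$$
G(z)^{-1}\Phi(z)=\Sigma_XG(1/z)^\top+Q(z)\Sigma_ZH(1/z)^\top\longrightarrow\Sigma_X\qquad(|z|\to\infty).
$$

In the same way, $G'^{-1}\Phi\to\Sigma'_X$. Therefore

$$
G^{-1}G'=(G^{-1}\Phi)(G'^{-1}\Phi)^{-1}\longrightarrow\Sigma_X(\Sigma'_X)^{-1}.
$$

Put $\Xi=(G,H,G',H')$. It follows that $G^{-1}\Xi=(I,\ Q,\ G^{-1}G',\ G^{-1}G'Q')$ is bounded at infinity.

*Constructing a finite filter.* Let $q(z)=\det(I-A(z))\det(I-A'(z))$. Then $q\Xi$ is a polynomial matrix, of degree at most $d$, say. Truncate the Laurent expansion of $(qG)^{-1}$ at infinity to obtain a real Laurent polynomial $\Lambda$ with

$$
\Lambda-(qG)^{-1}=O(|z|^{-d-1}).
$$

Set $U=q\Lambda$. Then $U\Xi=\Lambda\,(q\Xi)$ is a Laurent polynomial, and $U\Xi=G^{-1}\Xi+O(|z|^{-1})$. So $U\Xi$ is bounded at infinity and contains no positive power of $z$. Also, the constant term of $UG$ is $I$.

Write $U(z)=\sum_jU_jz^{-j}$ and $R=\sum_jU_jX_j$. The coefficient of $N_{-s}$ in $R$ is the coefficient of $z^s$ in $U(G,H)$, and likewise in the second model. Hence $R$ is a common forward residual with $\Theta=I$.

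*The case of MIN.* Now let $W$ have order one and let $W'$ satisfy MIN. Apply the construction above to the pair $(W,W)$. By (1), $G^{-1}=O(|z|)$ at infinity, so $U=(UG)G^{-1}=O(|z|)$. Thus $R$ involves only $X_j$ with $j\ge-1$. It is uncorrelated with all $X_s$, $s<0$, so by Lemma 1(b) it is also a forward residual for $W'$.

In both cases, Lemma 1(a) gives $\Theta'\Sigma'_X=\operatorname{Cov}(R,X_0)=\Sigma_X$. ∎

**Proof of Lemma 4.** Split the noise into three independent groups: the block $N^X_0$, the past $(N_s)_{s<0}$, and the rest $(N^Z_0,N_1,N_2,\dots)$. The past does not enter $R$, and the rest does not enter $X_0$. Near the origin, the log characteristic function of $(X_0,R,X_k)$ at $(x,r,y)$ therefore has the form

$$
\psi(x+\Theta^\top r+G_k^\top y)+\psi_-(x,y)+\psi_+(r,y).
$$

Its mixed second derivative in $r$ and $x$, at $r=0$, is $\Theta\nabla^2\psi(x+G_k^\top y)$. The same computation applies to $W'$, and $(X_0,R,X_k)$ has the same law in both models. ∎

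## B Proofs for Sections 6.1 to 6.4

### B.1 Proofs of Lemma 5 and Theorem 1

**Proof of Lemma 5.** Scale $\ell\ne0$ so that $\ell^\top\Sigma_X\ell=1$, and put

$$
g=\Sigma_X\ell,\qquad\gamma_t=\ell^\top N^X_t,\qquad S_t=N^X_t-g\gamma_t . \tag{6}
$$

Then $\ell^\top g=1$, $\ell^\top S_t=0$, and $S_t$ is the regression residual in (c).

We have $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=-\Sigma_X$. So $\ell\in\mathcal L$ if and only if $\ell^\top\nabla\psi(x)=-g^\top x$ near $0$. By integration along $\ell$, this is equivalent to

$$
\psi(x)=\psi\big(x-(g^\top x)\ell\big)-\tfrac12(g^\top x)^2\quad\text{near }0. \tag{7}
$$

The right side is the log characteristic function of $S_0+g\tilde\gamma$, where $\tilde\gamma$ is standard Gaussian and independent of $S_0$.

Taking $x=t\ell$ in (7) and using the fact from Section 3 proves (a). Under an exponential moment, the same fact makes (7) equivalent to equality in law of $N^X_0$ and $S_0+g\tilde\gamma$. This proves (c).

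For (b), we have $\nabla^2\psi(x)=\operatorname{diag}(f_j(x_j))$, and $f_j$ is constant near $0$ exactly when the $j$th component is Gaussian. ∎

**Proof of Theorem 1(a).** Take the residual from Lemma 3. With $y=0$, equation (2) reads

$$
\nabla^2\psi(x)=\Theta'\nabla^2\psi'(x). \tag{8}
$$

Since $\Theta'$ is invertible, $\mathcal L'=\mathcal L$, and so $\mathcal N'=\mathcal N$. Inserting (8) into (2) gives

$$
\nabla^2\psi(x+G_k^\top y)=\nabla^2\psi(x+G_k'^\top y).
$$

Let $\ell$ be in the column space of $(G_k-G'_k)^\top$. The last identity implies $\nabla^2\psi(x+t\ell)=\nabla^2\psi(x)$ for all small $x$ and $t$. Hence $\nabla\psi(x+t\ell)-\nabla\psi(x)$ does not depend on $x$ in a small ball. Differentiating at $t=0$ shows that $\ell\in\mathcal L$. Thus $(G_k-G'_k)v=0$ for all $v\in\mathcal N$.

If $\mathcal N=\mathbb R^{K_X}$, then $G'=G$, and so $\Theta'=\Theta=I$ by Lemma 1(a). Both $\psi$ and $\psi'$ vanish at $0$ together with their gradients, so (8) gives $\psi'=\psi$ near $0$. ∎

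**Proof of Theorem 1(b).** By Lemma 5, we can choose $\ell$ with $\ell^\top v\ne0$ such that, in (6), $\gamma$ is a standard Gaussian white noise independent of $(S,N^Z)$.

*Splitting the Gaussian noise.* Fix $\kappa\ne0$. Choose $\theta\neq0$ of the same sign, so small that $|\theta|<1$ and $\rho\theta<1$, where $\rho:=\kappa+\theta$. Then $0<\theta/\rho<1$. Let $\alpha$ and $\beta$ be Gaussian white noises, independent of each other and of $(S,N^Z)$, with

$$
\operatorname{Var}\alpha_t=\theta/\rho,\qquad\operatorname{Var}\beta_t=(1-\theta/\rho)(1-\rho\theta).
$$

Define stationary processes by

$$
Y_t=\theta Y_{t-1}-\kappa\alpha_t+\beta_t,\qquad\gamma^*_t=\alpha_t+Y_{t-1}.
$$

Then $(1-\theta z)\gamma^*=(1-\rho z)\alpha+z\beta$. For $|z|=1$,

$$
(\theta/\rho)\,|1-\rho z|^2+(1-\theta/\rho)(1-\rho\theta)=|1-\theta z|^2 .
$$

So $\gamma^*$ is a standard Gaussian white noise. We replace $\gamma$ by $\gamma^*$, which leaves the law of $W$ unchanged.

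*Forming the new model.* Put $N'^X_t=S_t+g\alpha_t$. Its covariance is at least $(\theta/\rho)\Sigma_X$, and $\ell^\top N'^X_t=\alpha_t$. The former noise in the equation for $X_t$ now equals $gY_{t-1}+N'^X_t$. Hence $(X,Z,Y)$ is a VAR process of order $p$ with noise

$$
(N'^X,\ N^Z,\ \beta-\kappa\ell^\top N'^X).
$$

It is stable, because its lag polynomial is block triangular with diagonal blocks $I-A(z)$ and $1-\theta z$. After an invertible change of variables, $W'=(X,\ Z,\ Y+\kappa\ell^\top X)$ is a VAR process with noise $(N'^X,N^Z,\beta)$. It satisfies IND, and

$$
B'=B-\kappa g\ell^\top .
$$

*Checking PER.* Solving for $Y$ gives $G'=G\Omega$ and $Q'=\Omega^{-1}\big(Q,\ gz/(1-\theta z)\big)$, where

$$
\Omega(z)=I-\frac{\kappa z}{1-\theta z}\,g\ell^\top .
$$

The limit of $\Omega$ at infinity has determinant $1+\kappa/\theta\ne0$. So $Q'$ is bounded at infinity, and $W'\in\mathcal F$.

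For $\kappa=0$, append to $W$ an independent hidden component that has no effect on it. As $\kappa$ ranges over $\mathbb R$, the vector $B'v=Bv-\kappa(\ell^\top v)g$ fills a line. ∎

**Proof of Theorem 1(c).** Choose $\ell\in\mathcal L$ with $\ell^\top v\ne0$, scaled as in (6). Choose $\delta>0$ such that the characteristic functions of $N^X_0$ and $S_0+g\tilde\gamma$ agree on $\{\|x\|\le2\delta\}$. This is possible by (7).

Take order one, $K_Z=K_X$, any stable $B$, and $C=I$, $D=0$, $E=\frac12I$. Let $N^Z_0$ have independent components with density proportional to $(\sin(\epsilon s)/s)^4$. They have finite variance. For small $\epsilon$, the characteristic function of $N^Z_0$ vanishes outside $\{\|y\|\le\delta\}$.

Expand an arbitrary finite combination as

$$
\sum_tu_t^\top X_t=\sum_t\big(x_t^\top N^X_t+y_t^\top N^Z_t\big).
$$

The coefficients satisfy $y_{t-1}=C^\top x_t+E^\top y_t=x_t+\frac12y_t$. By IND,

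$$
\mathbb E\,e^{\mathrm i\sum_tu_t^\top X_t}=\prod_t\mathbb E\,e^{\mathrm ix_t^\top N^X_0}\;\mathbb E\,e^{\mathrm iy_t^\top N^Z_0}.
$$

The product vanishes unless $\|y_t\|\le\delta$ for all $t$. In that case $\|x_t\|\le2\delta$ for all $t$. So $P_X$ does not change if we replace the law of $N^X_0$ by that of $S_0+g\tilde\gamma$. After this replacement, the construction in (b) applies. ∎

### B.2 Proof of Theorem 2

The converse part uses a lemma that exchanges an observed and a hidden noise term.

**Lemma 6.** Let $W$ satisfy IND and MIN. Let $w,\bar w,\ell$ satisfy $Ew=0$ and $\ell^\top Cw=\ell^\top C\bar w=1$. Suppose that

$$
N^X_t=S_t+Cw\,\eta_t,\qquad N^Z_t=\nu_t+\bar w\,\zeta_t ,
$$

where $S,\eta,\nu,\zeta$ are mutually independent i.i.d. sequences, $\ell^\top S_t=0$, and $\zeta_t$ is not constant. Then there is an equivalent $W'$ that satisfies IND and MIN, with

$$
N'^X_t=S_t+C\bar w\,\zeta_{t-1},\qquad B'=B+CE\bar w\,\ell^\top .
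$$

*Proof.* Put $\tilde Z_t=Z_t-\bar w\zeta_t+w\eta_{t+1}$. Using $Ew=0$, we get

$$
\begin{aligned}
X_t&=BX_{t-1}+C\tilde Z_{t-1}+S_t+C\bar w\zeta_{t-1},\\
\tilde Z_t&=DX_{t-1}+E\tilde Z_{t-1}+\nu_t+w\eta_{t+1}+E\bar w\zeta_{t-1}.
\end{aligned}
$$

Let $Z'_t=\tilde Z_t-E\bar w\,\ell^\top X_t$. Then $(X,Z')$ is a VAR process whose transition matrix is similar to $A$. It has the stated $B'$ and $N'^X$, and $N'^Z_t=\nu_t+w\eta_{t+1}$. So IND holds. The covariance of $S_t$ has range $\ell^\perp$, and $C\bar w\notin\ell^\perp$, so $\Sigma'_X$ is invertible.

The change of variables leaves $X$ fixed, so it preserves (5). Finally, $\tilde Z_0-Z_0$ is independent of $(X_s)_{s\le0}$, so the covariance condition in MIN is preserved too. ∎

**Proof of Theorem 2.**

*Sufficiency.* By Lemma 1, the residuals from Lemma 2 are common to $W$ and $W'$. Both Hessians in (2) are diagonal, with entries $f_j$ and $f'_j$, say. For $k=1$, the $j$th column of (2) reads

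$$
\Theta e_j\,f_j(s+y^\top Be_j)=\Theta'e_j\,f'_j(s+y^\top B'e_j). \tag{9}
$$

Suppose that $\Theta e_j\ne0$. Comparing (9) with its special case $y=0$ gives

$$
f_j(s+y^\top Be_j)=f_j(s+y^\top B'e_j)
$$

for all small $s$ and $y$. If $Be_j\ne B'e_j$, then $f_j$ is constant near $0$, which contradicts non-Gaussianity. So $\Theta e_j\ne0$ implies $B'e_j=Be_j$.

If $e_j\notin C\ker E$, Lemma 2(a) provides a residual with $\Theta e_j\ne0$, and we are done.

If $C$ has full column rank, use the residual from Lemma 2(b). Only the case $\Theta e_j=0$ remains. Then (9) gives $\Theta'e_j=0$, because $f'_j(0)\ne0$. By Lemma 1(a), $\Theta'-\Theta=B'-B$, so again $B'e_j=Be_j$.

*Necessity.* If (3) fails, then $e_j=Cw$ for some $w\in\ker E$, and $\ker C\ne\{0\}$. By MIN, $\ker C$ is not invariant under $E$. So some $w_0\in\ker C$ has $CEw_0\ne0$. Put $\bar w=w+w_0$ and $\ell=e_j$.

Keep $N^X$, and let $\eta$ be its $j$th component. Replace the hidden noise by $\nu_t+\bar w\zeta_t$, with $\nu$, $\zeta$ and $N^X$ independent. Here $\zeta_t$ is non-Gaussian with small variance, and $\nu_t$ is Gaussian with covariance $\Sigma_Z-\operatorname{Var}(\zeta_t)\bar w\bar w^\top$. This preserves $(A,\Sigma)$, and hence MIN.

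Since $C\bar w=e_j$, Lemma 6 yields an equivalent $W'\in\mathcal F_{\min}$. It satisfies $(B'-B)e_j=CEw_0\ne0$. ∎

### B.3 Proof of Theorem 3

Let $R$ be a forward residual. Expand $X_k$, $X_0$ and $R$ in the noise blocks; the series converge in $L^3$.

Among three blocks that are not all the same, one occurs exactly once. By MI, a product of three such factors has mean zero. The only block that occurs in both $X_0$ and $R$ is $N^X_0$. Hence

$$
T_k=G_kM_3(I\otimes\Theta)^\top=G_kT_0 .
$$

Take the common residual from Lemma 3. Then $T_0=M_3$, and each $T_k$ is the same in both models. So $G_kM_3=G'_kM_3$, which is the first claim.

If $\mathcal S=\mathbb R^{K_X}$ and $\Theta$ is invertible, then $T_0$ has full row rank, and (4) follows. ∎

### B.4 Proof of Theorem 4

*Identification.* Let $h\in\ker C^\top$ and put

$$
R=h^\top(X_0-BX_{-1})=h^\top N^X_0 .
$$

This is uncorrelated with all $X_s$, $s<0$. In the second model, the same combination equals $h^\top(B'-B,\ C')W'_{-1}+h^\top N'^X_0$. By OBS, the coefficient of $W'_{-1}$ must vanish.

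The pair $(X_0-N^X_0,\ X_1-BN^X_0)$ is a function of $(W_{-1},Z_0,N^X_1)$, which is independent of $N^X_0$. So the log characteristic function of $(X_0,R,X_1)$ has the form

$$
\psi(x+rh+B^\top y)+\psi_*(x,y),
$$

and likewise in the second model. Differentiating at $r=0$ gives

$$
h^\top\nabla\psi(x+B^\top y)=h^\top\nabla\psi'(x+B'^\top y).
$$

The case $y=0$ allows us to replace $\psi'$ by $\psi$ on the right. Differentiating at $y=0$ then gives $h^\top\nabla^2\psi(x)(B-B')^\top=0$. Thus the rows of $B-B'$ lie in $\mathcal L_C$.

*Independent components.* Here $\ell\in\mathcal L_C$ means that $\sum_jh_jf_j(x_j)\ell_j=0$ near $0$ for all $h\in\ker C^\top$. No $f_j$ is constant near $0$, so varying one coordinate gives $h_j\ell_j=0$. If $e_j$ is outside the column space of $C$, some such $h$ has $h_j\ne0$, and so $\ell_j=0$.

For $K_Z<K_X$, the matrix $(C,e_j)$ has full column rank for almost every $C$. This proves the genericity claim.

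*Failure for $K_Z=K_X$.* By taking independent copies, it suffices to treat $K_X=1$. Let

$$
Y_t=bY_{t-1}+\xi_t,\qquad Y'_t=b'Y'_{t-1}+\xi'_t
$$

be independent stable autoregressions with i.i.d. non-Gaussian noise, $b\ne b'$, and $\operatorname{Var}Y_t=\operatorname{Var}Y'_t=1$. Put $X=Y+Y'$ and $Z_t=Y'_{t+1}-bY'_t$. Then $X_t=bX_{t-1}+Z_{t-1}+\xi_t$. The sequences

$$
\operatorname{Cov}(X_0,X_{-i})=b^i+(b')^i,\qquad\operatorname{Cov}(Z_0,X_{-i})=(b'-b)(b')^i\qquad(i\ge0)
$$

are linearly independent, so OBS holds. Exchanging the roles of $Y$ and $Y'$ gives a second such model for $X$, with coefficient $b'$. ∎

## C Proofs for Sections 6.5 and 7

**Proof of Proposition 1.** If $E$ is invertible, statement 2 follows from Theorem 1(a).

If $E=0$, MIN forces $C$ to have full column rank. The residual from Lemma 2(b) is then common to both models and has $\Theta=0$. Lemma 1(a) gives $\Theta'=0$ and $B'-B=\Theta'-\Theta=0$.

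Now let $E$ be singular and nonzero. Choose $w\ne0$ with $Ew=0$. By MIN, $v:=Cw\ne0$ and $CE\ne0$. Put

$$
\tau=(v^\top\Sigma_X^{-1}v)^{-1},\qquad\ell=\tau\Sigma_X^{-1}v,
$$

so that $\ell^\top Cw=1$. Choose $\bar w$ outside the two proper subspaces $\ker(\ell^\top C)$ and $\ker(CE)$, scaled so that $\ell^\top C\bar w=1$.

The matrix $\Sigma_X-\tau vv^\top$ is positive semidefinite with kernel $\mathbb R\ell$. Let $S_t$ be a linear mixture of $K_X-1$ independent non-Gaussian variables with this covariance. Let $\eta_t$ be non-Gaussian with variance $\tau$. Choose $\nu$ and $\zeta$ as in the proof of Theorem 2, with all four sequences independent.

The noise in Lemma 6 then has covariance $\Sigma$. Its observed block is an invertible mixture of independent non-Gaussian variables, so $\mathcal N=\mathbb R^{K_X}$. Lemma 6 gives an equivalent model with $B'-B=CE\bar w\,\ell^\top\ne0$. ∎

**Proof of Proposition 2.** Let $J=(I,0,\dots,0)$. Since $E$ is invertible, Lemma 2(a), applied row by row, gives a forward residual $UV_0$ with loading $\Sigma_X^{-1}$. By Lemma 1(a), $U\Gamma=J$. Hence $J\Gamma^+\Gamma=J$.

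By Lemma 1, $R=J\Gamma^+V_0$ is therefore also a forward residual with loading $\Sigma_X^{-1}$. So (4) holds for it, and $T_0$ has full row rank.

By Weyl's inequality for singular values, $\hat\Gamma$ has the same rank as $\Gamma$ with probability tending to one, and $\hat\Gamma-\Gamma=O_P(L^{-1/2})$. The pseudoinverse is locally Lipschitz on matrices of a fixed rank. So $\hat\Gamma^+$, $\hat T_0$, $\hat T_1$ and finally $\hat B$ all have errors $O_P(L^{-1/2})$. ∎

## References

Bekker, P. A. Comment on identification in the linear errors in variables model. *Econometrica*, 54, 1986.

Ben-Moshe, D. Identification of linear regressions with errors in all variables. *Econometric Theory*, 37, 2021. arXiv:1404.1473.

Ben-Moshe, D. Identifying an earnings process with dependent contemporaneous income shocks. arXiv:2303.08460, 2023.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and Müller, K.-R. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 7, 2006.

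Geary, R. C. Inherent relations between random variables. *Proceedings of the Royal Irish Academy A*, 47, 1942.

Geiger, P., Zhang, K., Gong, M., Janzing, D., and Schölkopf, B. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015. arXiv:1411.3972.

Giannakis, G. B. Cumulants: a powerful tool in signal processing. *Proceedings of the IEEE*, 75, 1987.

Giannakis, G. B., Inouye, Y., and Mendel, J. M. Cumulant based identification of multichannel moving-average models. *IEEE Transactions on Automatic Control*, 34, 1989.

Hochsprung, T., Runge, J., and Gerhardus, A. Using time structure to estimate causal effects. arXiv:2504.11076, 2025.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

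Hyvärinen, A., Zhang, K., Shimizu, S., and Hoyer, P. O. Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR*, 11, 2010.

Jalali, A. and Sanghavi, S. Learning the dependence graph of time series with latent factors. *ICML*, 2012.

Kotlarski, I. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.

Mesters, G. and Zwiernik, P. Non-independent components analysis. *Annals of Statistics*, 52, 2024.

Montiel Olea, J. L., Plagborg-Møller, M., and Qian, E. SVAR identification from higher moments: has the simultaneous causality problem been solved? *AEA Papers and Proceedings*, 112, 2022.

Reiersøl, O. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 1950.

Salehkaleybar, S., Etesami, J., Kiyavash, N., and Zhang, K. Learning vector autoregressive models with latent processes. *AAAI*, 2018. arXiv:1702.08575.

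Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

Tramontano, D., Drton, M., and Etesami, J. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.
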